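# Sharp Ridge Thresholds for the Test Error of Random Features Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latourelle-Vigeant and Paquette established a deterministic equivalent for the empirical test error of random features regression with a fixed ridge $\delta>0$. They assume centered Lipschitz features, deterministic data and labels of bounded norm, and dimensions proportional to $n$. We determine how fast $\delta$ may vanish under these hypotheses. The test error minus its equivalent tends to zero for all such problems if and only if $\delta\gg(\log n/n)^{1/3}$. If this difference is divided by one plus the equivalent, the threshold is $(\log n/n)^{1/2}$. The extremal examples use activations that depend on $n$, and no other deterministic formula improves either exponent. For the fixed activations erf, tanh and sine, any ridge $n^{-1+\eta}\le\delta\lesssim n^{-1/2}$ and any $c>0$, we also construct data on which the test error is asymptotically $c$ times that of the Gaussian surrogate, although the two training losses agree asymptotically.

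## 1. Introduction

Large models are often fitted with very little regularization. The random features model [12] is a standard setting in which to study such fits, because random matrix theory gives explicit predictions for its errors.

One prediction requires no model for the data. Louart, Liao and Couillet [9] conjectured a formula for the test error on deterministic training and test sets. Latourelle-Vigeant and Paquette [7, Theorem 2.3] proved it for centered features, using a Dyson equation for correlated linearizations. The formula involves only the covariance of the features. It therefore expresses a Gaussian equivalence principle: the features may be replaced by Gaussian vectors with the same covariance.

In that theorem the ridge is fixed. The formula is defined for every positive ridge, however, and the kernel matrix of a deterministic dataset can have eigenvalues at every scale. We ask how small the ridge can be before the formula, and Gaussian equivalence with it, fails.

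### 1.1 Main Contributions

We work under the hypotheses of [7], recalled in Section 2.1. Theorem 2.1 shows that, for $\log n/n\ll\delta\le1$, the square root of the test error is within $O(\sqrt{\log n}/(\delta\sqrt n))$ of its prediction. No lower bound on the spectrum of the kernel is needed, and the interpolation threshold is included.

Theorem 2.2 gives an example, with an $n$-dependent activation, that attains this bound for polynomially small ridges $\delta\ge n^{-1+\eta}$, logarithm included. Together the two theorems give the exact thresholds in Corollary 2.3. Proposition 2.4 shows that a different deterministic formula could move these thresholds by at most a logarithmic factor.

Theorem 2.5 shows that Gaussian equivalence also fails at ridge $n^{-1/2}$ for ordinary activations with Gaussian weights. On suitable data with near-duplicate points, the network can be better or worse than its Gaussian surrogate by any prescribed factor, while its training loss is still predicted correctly.

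### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^p}=(\mathbb E\|\xi\|^p)^{1/p}$. Scalars added to matrices are multiples of the identity. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or $\delta$.

For deterministic $b$, we write $\xi\prec b$ if $\|\xi\|_{L^{k\log n}}\le C_kb$ for every fixed $k\ge1$. This notation hides no logarithms. Its properties are listed in Lemma A.1.

### 1.3 Organization

Section 2 states the results, and Section 3 compares them with earlier work. Sections 4, 5 and 6 prove the upper bound, the lower bounds and the result for standard activations. Section 7 concludes, and Appendix A collects standard tools.

## 2. Main Results

### 2.1 Setting and Deterministic Equivalent

Let $X\in\mathbb R^{n_{\rm train}\times n_0}$ and $\hat X\in\mathbb R^{n_{\rm test}\times n_0}$ be deterministic, with labels $y$ and $\hat y$. Let $Z\in\mathbb R^{n_0\times n}$ have independent standard normal entries. With $\sigma$ and $\varphi$ applied entrywise, put
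$$A=n^{-1/2}\sigma(X\varphi(Z)),\qquad \hat A=n^{-1/2}\sigma(\hat X\varphi(Z)),\qquad R=(AA^\top+\delta)^{-1}.$$
Thus $n$ is the width. The ridge estimator is $w=A^\top Ry$, and
$$E_{\rm test}=\|\hat y-\hat Aw\|^2,\qquad E_{\rm train}=\|y-Aw\|^2+\delta\|w\|^2=\delta\, y^\top Ry .$$

We call the problem *$L$-admissible* if the following conditions hold.

- **(A1)** The dimensions $n_{\rm train},n_{\rm test},n_0$ lie in $[n/L,Ln]$.
- **(A2)** The Lipschitz constants of $\sigma,\varphi$ and the norms of $X,\hat X,y,\hat y$ are at most $L$.
- **(A3)** $\mathbb EA=0$ and $\mathbb E\hat A=0$.

These are the hypotheses of [7]. Its further requirement that $\mathbb E\|A\|$ and $\mathbb E\|\hat A\|$ be bounded follows from Lemma A.1(c).

Write the first columns of $A$ and $\hat A$ as $a/\sqrt n$ and $\hat a/\sqrt n$. Set $K=\mathbb E[aa^\top]$ and $K_\times=\mathbb E[\hat aa^\top]$. Let $\theta\in(0,1]$ be the unique positive solution of
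$$\theta^{-1}=1+n^{-1}\operatorname{tr}(KM),\qquad M=(\theta K+\delta)^{-1}.\tag{2.1}$$
Define
$$B=\theta K_\times M,\quad \rho^2=\frac{\mathbb E\|\hat a-Ba\|^2}{n},\quad \gamma=\frac{\theta^2\operatorname{tr}(K^2M^2)}{n},\quad \nu^2=\frac{\theta^2y^\top MKMy}{1-\gamma}.$$
The deterministic equivalent is
$$\bar E_{\rm test}=\|\hat y-By\|^2+\rho^2\nu^2.\tag{2.2}$$
Expanding $\rho^2$ with $\theta MKM=M-\delta M^2$ recovers the expression in [7], where $\theta$ is written $-\alpha$.

We also put $\omega=\omega(y)=(y^\top My)^{1/2}$. Since $\gamma\le1-\theta$, we have $\nu\le\omega\le\|y\|/\sqrt\delta$.

### 2.2 Error Bound for a Vanishing Ridge

Throughout the paper,
$$\varepsilon=\sqrt{\frac{\log n}{n\delta}} .$$

**Theorem 2.1 (Upper bound).** *For all $L,D\ge1$ there are $c,C>0$ with the following property. For every $L$-admissible problem with $n\ge3$, $\delta\le1$ and $\varepsilon\le c$, with probability at least $1-n^{-D}$,*
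$$\Big|\sqrt{E_{\rm test}}-\sqrt{\bar E_{\rm test}}\Big|\le C\varepsilon\omega,\qquad |E_{\rm train}-\delta\omega^2|\le C\varepsilon\,\delta\omega^2 .$$
*On the same event,*
$$\Big|\sqrt{E_{\rm test}}-\sqrt{\bar E_{\rm test}}\Big|\le C\sqrt{\frac{\log n}{n\delta^2}},\qquad |E_{\rm test}-\bar E_{\rm test}|\le C\sqrt{\frac{\log n}{n\delta^3}}.\tag{2.3}$$

### 2.3 Lower Bounds and Sharp Thresholds

Neither estimate in (2.3) can be improved.

**Theorem 2.2 (Lower bound).** *There is an absolute constant $L_0$ such that the following holds. Let $\eta>0$ and $n^{-1+\eta}\le\delta\le n^{-\eta}$. For each of the two statements below, there are $L_0$-admissible problems, with Gaussian weights and an activation depending on $n$, for which it holds with probability tending to one:*

*(a) $E_{\rm test}-\bar E_{\rm test}\gtrsim\sqrt{\log n/(n\delta^3)}$;*

*(b) $E_{\rm test}\gtrsim\log n/(n\delta^2)$, while $\bar E_{\rm test}\lesssim1/(n\delta)$.*

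*The implied constants depend only on $\eta$.*

For instance, at $\delta=n^{-1/2}$ the formula can predict a vanishing test error while the actual error diverges.

**Corollary 2.3 (Thresholds).** *Let $L\ge L_0$ and $\delta=\delta_n\in(0,1]$.*

*(a) $E_{\rm test}-\bar E_{\rm test}\to0$ for every sequence of $L$-admissible problems if and only if $n\delta^3/\log n\to\infty$.*

*(b) $(1+E_{\rm test})/(1+\bar E_{\rm test})\to1$ for every such sequence if and only if $n\delta^2/\log n\to\infty$.*

*Both statements hold for almost sure convergence and for convergence in probability.*

Part (a) is the exact range of ridges in which the conclusion of [7] holds under its hypotheses. Slightly below either threshold, the test error need not concentrate at all.

**Proposition 2.4 (No other formula).** *If $n\delta^3\log^2n$ is bounded, there is a sequence of $L_0$-admissible problems for which no deterministic $e_n$ satisfies $E_{\rm test}-e_n\to0$ in probability. If $n\delta^2\log^2n$ is bounded, there is one for which no deterministic $e_n$ satisfies $(1+E_{\rm test})/(1+e_n)\to1$ in probability.*

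### 2.4 Failure of Gaussian Equivalence for Standard Activations

The *Gaussian surrogate* replaces the columns of the stacked matrix $(A;\hat A)$ by independent centered Gaussian vectors with the same covariance. We mark its errors with a superscript G.

**Theorem 2.5.** *Let the weights be Gaussian. Let $\sigma$ be odd and smooth, with each derivative of positive order bounded, and with $\sigma^{(2j+1)}(0)\ne0$ for all $j\ge0$. For every $c\in(0,\infty)$ there is $L$ with the following property. If $\delta\to0$ and $\delta\ge n^{-1+\eta}$ for some $\eta>0$, then there are $L$-admissible problems with activation $\sigma$ such that $\bar E_{\rm test}\asymp1/(n\delta^2)$ and, in probability,*
$$\frac{E_{\rm test}}{\bar E_{\rm test}}\to c,\qquad \frac{E^{\rm G}_{\rm test}}{\bar E_{\rm test}}\to1,\qquad \frac{E_{\rm train}}{E^{\rm G}_{\rm train}}\to1 .$$

The hypotheses cover erf, tanh and sine. The test errors are of order one when $\delta\asymp n^{-1/2}$, and they diverge when $\delta\ll n^{-1/2}$.

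#### 2.4.1 Mechanism

The term $\rho^2\nu^2$ in (2.2) treats two attributes of a neuron as independent: its squared output weight, and the squared norm of its residual $\hat a-Ba$. The matrix $B$ can have norm $\delta^{-1/2}$. The residual norm, divided by $\sqrt n$, can then vary by $(n\delta)^{-1/2}$ between neurons, and the labels can favor neurons on which it is large or small. Multiplying by $\|w\|\asymp\delta^{-1/2}$ gives the scale $1/(\delta\sqrt n)$. The logarithm appears when the labels favor neurons with a Gaussian coordinate of size $\sqrt{\log n}$.

#### 2.4.2 Scope of the Examples

These are worst-case statements. As [7] permits, our labels have bounded Euclidean norm and are supported on boundedly many points, and some datasets are padded with zero vectors. We make no claim about typical datasets.

## 3. Related Work

### 3.1 Deterministic Equivalents for Lipschitz Features

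The test error formulas of [7, 8, 9] concern a fixed ridge. So does the theorem of Schröder, Dmitriev, Cui and Loureiro [14] on the population error for random data, whose rate is $n^{-1/2+o(1)}$. For the expected resolvent, Chouard [2] gives a Frobenius error of order $n^{-1/2}\delta^{-11/2}$, and [14] gives $n^{-1/2}\delta^{-3}$. Fan, Ma, Paquette and Wang [5] prove optimal local laws for non-separable features, on spectral domains that stay away from the origin. To our knowledge, no earlier work identifies the ridge at which (2.2) fails.

Our upper bound uses leave-one-out identities and an intermediate deterministic equivalent, as in [2, 9]. It also differentiates a resolvent estimate by Cauchy's formula, as in [7]. The main additional step is Lemma 4.4, a self-improving second moment estimate for the test predictions.

### 3.2 Small Regularization

Multiplicative approximations at small ridge are proved in [1, 3, 10], under concentration assumptions on whitened features. Such assumptions do not follow from (A1)–(A3), because whitening can enlarge the Lipschitz constant by a power of $n$. Our examples show that this distinction changes the answer.

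### 3.3 Failure of Gaussian Equivalence

It is well known that a random scale factor destroys the Marchenko–Pastur law; see El Karoui [4]. We use this idea, placing the scale factor in the small eigenvalues of an admissible model. Kim [6] shows that mixed train–test fluctuations, which the mean kernel does not determine, enter the inverse-width correction to the test error. In Theorem 2.5 a moment of this kind determines the leading order. Other failures of universality occur at quadratic scaling [16] and in general empirical risk minimization [17].

## 4. Proof of the Error Bound

The proof uses only the following property, which the Gaussian surrogate also has.

**(F)** The columns are i.i.d., and $(a,\hat a)$ is a centered, $O(1)$-Lipschitz function of a standard Gaussian vector, with $O(n)$ coordinates.

We do not use the bound on $\hat y$ until (2.3), so by homogeneity we take $\|y\|=1$. Since $\|K\|\lesssim1$, we have $\omega\gtrsim1$ and $\theta\gtrsim\delta\ge1/n$. All random variables below have fixed moments bounded by powers of $n$. We therefore omit the terms $n^{-D}$ produced by Lemma A.1(b), which the stated errors absorb.

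### 4.1 The Scalar Equation

A subscript $1$ on a matrix means that it is formed after deleting the first columns of $A$ and $\hat A$. For complex $\zeta$ with $|\zeta-\delta|\le\delta/10$, let $R(\zeta)=(AA^\top+\zeta)^{-1}$ and
$$q(\zeta)=\frac{a^\top R_1(\zeta)a}{n},\qquad \vartheta(\zeta)=\frac1{1+\mathbb Eq(\zeta)},\qquad \Delta(\zeta)=1-\vartheta(\zeta)(1+q(\zeta)).$$
Put $\tilde M(\zeta)=(\vartheta(\zeta)K+\zeta)^{-1}$. Let $\theta(\zeta)$ and $M(\zeta)$ be the analytic extensions from Lemma A.2. Quantities written without an argument are evaluated at $\delta$.

For every $\lambda\ge0$,
$$\Big|\frac{\lambda+\delta}{\lambda+\zeta}-1\Big|\le\frac19.\tag{4.1}$$
Hence each of $\zeta$, $1+q(\zeta)$, $\vartheta(\zeta)$ and $\theta(\zeta)$ has modulus comparable to its value at $\delta$, and has argument in $[-1/4,1/4]$.

The next two displays hold at every $\zeta$. The Sherman–Morrison formula gives
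$$a^\top R_1=(1+q)a^\top R,\qquad R_1-R=n^{-1}R_1aa^\top R .\tag{4.2}$$
By exchangeability, $\mathbb E[AA^\top R]=\mathbb E[aa^\top R]$. By independence, $\vartheta K\,\mathbb ER_1=\mathbb E[(1-\Delta)aa^\top R]$. Substituting into $\tilde M-R=\tilde M(AA^\top-\vartheta K)R$ yields
$$\tilde M-\mathbb ER=\tilde M\,\mathbb E[\Delta aa^\top R]+n^{-1}\vartheta K\tilde M\,\mathbb E[R_1aa^\top R].\tag{4.3}$$

**Lemma 4.1.** *Uniformly in $\zeta$, we have $\Delta(\zeta)\prec\varepsilon\sqrt\theta$ and $|\vartheta(\zeta)-\theta(\zeta)|\lesssim\varepsilon^2\theta$.*

*Proof.* Let $H$ be a complex function of $K$ with $\|H\|\lesssim1$, and put $Y=a^\top R_1(\zeta)Ha/n$. We first show that
$$Y\prec\vartheta^{-1},\qquad Y-\mathbb EY\prec\varepsilon\vartheta^{-1/2}.\tag{4.4}$$

Let $u^2=\operatorname{tr}(KR_1)/n$. Given $A_1$, the mean of $Y$ is $\operatorname{tr}(R_1(\zeta)HK)/n$. The gradient of this quantity in $Z$ has norm
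$$\lesssim n^{-3/2}\|R_1(\zeta)K^{1/2}\|_F\,\|R_1(\zeta)A_1\|\lesssim \frac{u}{n\delta}.$$
The case $H=I$, $\zeta=\delta$ shows that $u$ is $O(1/(n\delta))$-Lipschitz. Since $\mathbb Eu^2\le1/\vartheta$, we get $u\prec\vartheta^{-1/2}$.

Next let $U_H=\|R_1^{1/2}Ha\|/\sqrt n$. It is $O((n\delta)^{-1/2})$-Lipschitz in the first column of $Z$, and its conditional second moment is $O(u^2)$. Thus $U_H\prec\vartheta^{-1/2}$. Now $|Y|\lesssim U_IU_H$, and the gradient of $Y$ in the first column is $O((n\delta)^{-1/2}(U_I+U_H))$. Applying Lemma A.1(a) to the first column, and then to the conditional mean, proves (4.4). Taking $H=I$ gives $\Delta(\zeta)\prec\varepsilon\sqrt\vartheta$.

Now take $H=\vartheta(\zeta)K\tilde M(\zeta)$ and apply $n^{-1}\operatorname{tr}(K\,\cdot)$ to (4.3). By (4.2), the nuclear norm of $R_1(\zeta)-R(\zeta)$ is $O(1/\delta)$. Therefore
$$n^{-1}\operatorname{tr}(K\tilde M(\zeta))-\mathbb Eq(\zeta)=\mathbb E\Big[\frac{\Delta(\zeta)Y}{1-\Delta(\zeta)}\Big]+O(\varepsilon^2).$$
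Write $\Delta/(1-\Delta)=\Delta+\Delta^2/(1-\Delta)$. Since $\Delta(\zeta)$ is centered, the first part contributes $O(\varepsilon^2)$ by (4.4). So does the second. Indeed, $|1-\Delta(\zeta)|\gtrsim\vartheta\gtrsim1/n$ always, and for small $\varepsilon$ we have $|\Delta(\zeta)|\le1/2$ outside an event of probability $n^{-10}$.

Let $f(x)=x+n^{-1}\operatorname{tr}(xK(xK+\zeta)^{-1})$. We have shown that $f(\vartheta(\zeta))=1+O(\varepsilon^2\vartheta)$, while $f(\theta(\zeta))=1$. In terms of the eigenvalues $\lambda_i$ of $K$,
$$f(x)-f(x')=(x-x')\Big(1+\frac1n\sum_i\frac{\zeta\lambda_i}{(x\lambda_i+\zeta)(x'\lambda_i+\zeta)}\Big).\tag{4.5}$$
For $x=\vartheta(\zeta)$ and $x'=\theta(\zeta)$, each nonzero summand has argument in $[-3/4,3/4]$. The last factor therefore has modulus at least one. Hence $|\vartheta(\zeta)-\theta(\zeta)|\lesssim\varepsilon^2\vartheta$, and in particular $\vartheta\asymp\theta$. ∎

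### 4.2 Norm of the Ridge Estimator

Put $t=a^\top Ry$ and $\bar w=\|w\|_{L^2}$. By exchangeability, $\mathbb Et^2=\bar w^2$.

**Lemma 4.2.** *We have $|\bar w-\nu|\lesssim\varepsilon\omega$ and $y^\top Ry-\omega^2\prec\varepsilon\omega^2$. In particular, $\bar w\lesssim\omega$.*

*Proof.* By (4.1), Lemma 4.1 and the independence of $a$ and $R_1$,
$$\|a^\top R(\zeta)y\|_{L^2}\lesssim\bar w,\qquad \|y^\top\tilde M(\zeta)a\|_{L^2}\lesssim\frac{\omega}{\sqrt\theta},\qquad \|y^\top HR_1(\zeta)a\|_{L^2}\lesssim\frac1\delta,$$
where $H=\vartheta(\zeta)K\tilde M(\zeta)$. Thus (4.3) gives $|y^\top(\tilde M(\zeta)-\mathbb ER(\zeta))y|\lesssim\varepsilon\omega\bar w$. Replacing $\tilde M$ by $M$ costs $O(\varepsilon^2\omega^2)$, so
$$|y^\top(\mathbb ER(\zeta)-M(\zeta))y|\lesssim\varepsilon\omega(\bar w+\varepsilon\omega).\tag{4.6}$$

At $\zeta=\delta$, the derivative of $\zeta y^\top R(\zeta)y$ is $\|w\|^2$. The derivative of $\zeta y^\top M(\zeta)y$ is $\nu^2$. To see this, put $\kappa=\zeta/\theta(\zeta)$. Then $\zeta M(\zeta)=\kappa(K+\kappa)^{-1}$, and (2.1) gives $d\zeta/d\kappa=1-\gamma$.

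Cauchy's formula and (4.6) now give $|\bar w^2-\nu^2|\lesssim\varepsilon\omega(\bar w+\varepsilon\omega)$. This implies the first claim.

The gradient of $y^\top Ry$ in $Z$ has norm $\lesssim n^{-1/2}\|Ry\|\|w\|\le(n\delta)^{-1/2}y^\top Ry$. Its logarithm is therefore $O((n\delta)^{-1/2})$-Lipschitz. Gaussian concentration and Jensen's inequality give
$$\|y^\top Ry\|_{L^p}\le e^{Cp/(n\delta)}\,\mathbb E[y^\top Ry].$$
With (4.6), this shows $y^\top Ry\prec\omega^2$. The gradient bound, Lemma A.1(a) and (4.6) then prove the second claim. ∎

### 4.3 Mean and Variance of the Predictions

Put $\tilde\kappa=\delta/\vartheta\lesssim1$ and
$$\tilde B=K_\times(K+\tilde\kappa)^{-1},\qquad r=\hat a-\tilde Ba,\qquad \tilde\rho^2=\mathbb E\|r\|^2/n,\qquad T=\hat AA^\top R-\tilde B .$$
The Cauchy–Schwarz inequality gives
$$\|K_\times x\|\lesssim\|K^{1/2}x\|\quad\text{for every }x.\tag{4.7}$$
Hence $\|\tilde B\|\lesssim\sqrt{\theta/\delta}$ and $\|\tilde BK^{1/2}\|\lesssim1$. It follows that $r$ has bounded covariance and is $O(\sqrt{\theta/\delta})$-Lipschitz. In particular,
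$$\tilde\rho\lesssim1,\qquad \|r\|/\sqrt n-\tilde\rho\prec\varepsilon,\qquad \|T\|+\|T_1\|\prec\delta^{-1/2}.\tag{4.8}$$

Let $(a_j,r_j)$ be the copy of $(a,r)$ in column $j$. Direct computation, with (4.2), gives
$$\vartheta\,\mathbb E[ra^\top]=\delta\tilde B,\qquad T=\frac1n\sum_j(r_ja_j^\top-\delta\tilde B)R,\qquad T-T_1=\frac1n(r-T_1a)a^\top R.\tag{4.9}$$
If $\mathbb E_1$ denotes expectation over the first column, the first identity implies
$$\mathbb E_1[(1-\Delta)rt]=\delta\tilde BR_1y.\tag{4.10}$$

**Lemma 4.3.** *For every $y$, we have $\|\mathbb ETy\|\lesssim\varepsilon\sqrt\theta\,\omega(y)$.*

*Proof.* By exchangeability, (4.2), (4.9) and (4.10),
$$\mathbb ETy=\mathbb E[\Delta rt]+n^{-1}\delta\tilde B\,\mathbb E[R_1a\,t].$$
For a unit vector $x$, we have $\|x^\top r\|_{L^2}\lesssim1$ and $\|\delta x^\top\tilde BR_1a\|_{L^2}\lesssim\sqrt{\theta/\delta}$. Now apply Lemmas 4.1 and 4.2. ∎

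**Lemma 4.4.** *We have $\big|\,\|Ty\|_{L^2}-\tilde\rho\bar w\,\big|\lesssim\varepsilon\omega$.*

*Proof.* Let $V=Ty$, $V_1=T_1y$ and $v=\|V\|_{L^2}$. We also introduce
$$s=\sup_{x\neq0}\|Tx\|_{L^2}/\omega(x)\lesssim\delta^{-1/2}.$$
By exchangeability, $v^2=\mathbb E[V^\top(rt-\delta\tilde BRy)]$. Using (4.9) and (4.10), we write this as $J_1-J_2+J_3+J_4$, where
$$J_1=\frac{\mathbb E[t^2\|r\|^2]}n,\qquad J_2=\frac{\mathbb E[t^2r^\top T_1a]}n,\qquad J_3=\mathbb E[\Delta\, V_1^\top r\,t],$$
$$J_4=\frac\delta n\mathbb E[t\,V^\top\tilde BR_1a]-\frac\delta n\mathbb E[t\,(r-T_1a)^\top\tilde BR_1y].$$

*The terms $J_1,J_3,J_4$.* By (4.8), $J_1=\tilde\rho^2\bar w^2+O(\varepsilon(\tilde\rho+\varepsilon)\bar w^2)$.

Since $\|r-T_1a\|\prec\sqrt{n/\delta}$, we have $\|V-V_1\|_{L^2}\lesssim\varepsilon\bar w$. As $r$ is independent of $V_1$ and has bounded covariance, $|J_3|\lesssim\varepsilon(v+\varepsilon\bar w)\bar w$.

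The first part of $J_4$ is $O(\varepsilon v\bar w)$, because $\|\delta\tilde BR_1a\|/n\prec\varepsilon$. In the second part, the vector $p=\delta\tilde BR_1y$ is independent of the first column, and $\|p\|\lesssim\delta^{-1/2}$. Hence $\|p^\top(r-T_1a)\|_{L^2}\lesssim1/\delta$, and this part is $O(\varepsilon^2\omega\bar w)$.

*The term $J_2$.* We claim that
$$r^\top T_1a/n\prec\varepsilon(\tilde\rho+s+\varepsilon).\tag{4.11}$$
We use two facts. First, $T-T_1$ has rank at most one, so $\|T-T_1\|_F\prec\delta^{-1/2}$. Second,
$$d(A^\top R)=(I-A^\top RA)\,dA^\top R-A^\top R\,dA\,A^\top R,\tag{4.12}$$
so the derivative of $Z\mapsto T$, between Frobenius norms, is $\prec1/(\delta\sqrt n)$.

By the definition of $s$,
$$\mathbb E\|TK^{1/2}\|_F^2\le s^2\operatorname{tr}(KM)\le ns^2/\theta.$$
The two facts then give $\|T_1K^{1/2}\|_F/\sqrt n\prec s/\sqrt\theta+\varepsilon$. Given $T_1$, the variable $\|T_1a\|$ is $O(\|T_1\|)$-Lipschitz and has second moment $\|T_1K^{1/2}\|_F^2$. Hence $\|T_1a\|/\sqrt n\prec s/\sqrt\theta+\varepsilon$ as well.

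The gradient of $r^\top T_1a/n$ in the first column is therefore
$$\lesssim n^{-1}\big(\sqrt{\theta/\delta}\,\|T_1a\|+\|T_1\|\|r\|\big)\prec(n\delta)^{-1/2}(\tilde\rho+s+\varepsilon).$$
The powers of $\theta$ cancel here, which makes the estimate uniform at the interpolation threshold.

By Lemma A.1(a), it remains to bound the conditional mean $\langle T_1,\Gamma\rangle_F/n$, where $\Gamma=\mathbb E[ra^\top]$. Since $K$ is bounded, $\|\Gamma\|_F\lesssim\sqrt n\tilde\rho$. The two facts show that $\langle T_1-\mathbb ET,\Gamma\rangle_F/n\prec\varepsilon\tilde\rho$. By Lemma 4.3,
$$\frac{|\langle\mathbb ET,\Gamma\rangle_F|}{n}=\frac{|\mathbb E[r^\top(\mathbb ET)a]|}{n}\lesssim\frac{\varepsilon\sqrt\theta}{n}\,\mathbb E[\|r\|\,\omega(a)]\le\varepsilon\tilde\rho,$$
where we used $\mathbb E\,\omega(a)^2=\operatorname{tr}(KM)\le n/\theta$. This proves (4.11).

*Conclusion.* Collecting the four terms gives
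$$|v^2-\tilde\rho^2\bar w^2|\lesssim\varepsilon\bar w\big(v+(\tilde\rho+s)\bar w\big)+\varepsilon^2\omega^2 .$$
Divide by $\omega^2$ and take the supremum over $y$. This gives $s^2\lesssim\tilde\rho^2+\varepsilon s+\varepsilon^2$, so $s\lesssim\tilde\rho+\varepsilon$. Substituting back,
$$|v^2-\tilde\rho^2\bar w^2|\lesssim\varepsilon\omega\,(v+\tilde\rho\bar w+\varepsilon\omega),$$
which implies the lemma. ∎

### 4.4 Concentration

*Proof of Theorem 2.1.* The training estimate is Lemma 4.2. By Lemma 4.1 and (4.7),
$$\|(\tilde B-B)y\|\lesssim\varepsilon^2\omega,\qquad \|(\tilde B-B)K^{1/2}\|\lesssim\varepsilon^2,$$
and hence $|\tilde\rho-\rho|\lesssim\varepsilon^2$. Since $\hat Aw=\tilde By+V$,
$$\mathbb EE_{\rm test}=\|\hat y-\tilde By-\mathbb EV\|^2+\|V-\mathbb EV\|_{L^2}^2 .$$
By Lemmas 4.2–4.4, the two norms on the right are within $O(\varepsilon\omega)$ of $\|\hat y-By\|$ and $\rho\nu$, respectively. Thus $(\mathbb EE_{\rm test})^{1/2}=\bar E_{\rm test}^{1/2}+O(\varepsilon\omega)$.

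By (4.12), the gradient of $E_{\rm test}^{1/2}$ in $Z$ has norm
$$\lesssim(1+\|\hat A\|)\sqrt{y^\top Ry/(n\delta)}\prec\omega/\sqrt{n\delta}.$$
Lemma A.1(a) gives $E_{\rm test}^{1/2}-(\mathbb EE_{\rm test})^{1/2}\prec\varepsilon\omega$, which proves the test estimate. Finally, (2.3) follows from $\omega\le L/\sqrt\delta$ and $\bar E_{\rm test}^{1/2}\lesssim\|\hat y\|+\omega$. ∎

## 5. Proof of the Lower Bounds

Let $n^{-1+\eta}\le\delta\le n^{-\eta}$, put $\varepsilon_0=(n\delta)^{-1/2}$, and let $g$ be standard normal. Define $\tau>0$ by
$$\tau^{-2}\,\mathbb E(g-\tau)_+^2=\delta .$$
Then $\delta\asymp\tau^{-5}e^{-\tau^2/2}$. In particular, $\tau\asymp\sqrt{\log n}$ and $\varepsilon_0\tau\asymp\varepsilon\to0$.

### 5.1 The Activation

Fix a smooth $\psi\neq0$ supported in $[1,2]$ with $\mathbb E\psi(g)=0$. Note that $\mathbb E[g\psi(g)^2]>0$. Let
$$\sigma(x)=(x-1)_++\tau\sqrt\delta\,x+\sqrt\delta\,\psi(x/\sqrt\delta)-c_1\min(|x|,\sqrt\delta)-c_2|x|-c_3(|x|-2)_+ .$$
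The last three terms serve only to center the features.

**Lemma 5.1.** *For large $n$, the constants can be chosen so that $\sigma$ is $O(1)$-Lipschitz and $\mathbb E\sigma(ug)=0$ for $u\in\{\sqrt\delta,1/\tau,1\}$. Moreover:*

*(a) $\psi_n(x):=\sigma(\sqrt\delta x)/\sqrt\delta$ converges pointwise to $\psi(x)$, and $\mathbb E\sigma'(g)\to\mathbb P(g>1)$;*

*(b) $\chi(x):=\sigma(x/\tau)=(x-\tau)_+/\tau+\sqrt\delta x+e(x)$, where $\|e(g)\|_{L^4}=o(\sqrt\delta)$;*

*(c) $\lambda:=\mathbb E\chi(g)^2\asymp\delta$ and $\mathbb E[g\chi(g)^2]\asymp\tau\delta$.*

*Proof.* Divide each centering equation by $u$. This gives a linear system for $(c_1,c_2,c_3)$ whose matrix converges to the invertible matrix
$$\begin{pmatrix}\mathbb E\min(|g|,1)&\mathbb E|g|&0\\0&\mathbb E|g|&0\\0&\mathbb E|g|&\mathbb E(|g|-2)_+\end{pmatrix}.$$
The right side is bounded, so the solution is bounded. In the first two equations, both the right side and the coefficient of $c_3$ are $O(\delta\tau^5)$. Hence $c_1,c_2=O(\delta\tau^5)$, and (a) follows.

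In (b), the $\psi$ term has $L^4$ norm $O(\sqrt\delta(\tau\sqrt\delta)^{1/4})$. The three correction terms have $L^4$ norm $O(\delta\tau^5)$.

For (c), expand the square using (b). This gives $\lambda=(2+o(1))\delta$. The term $\tau^{-2}\mathbb E[g(g-\tau)_+^2]$ is $(1+o(1))\tau\delta$, and the other terms of $\mathbb E[g\chi(g)^2]$ are $O(\delta)$ by Hölder's inequality. ∎

### 5.2 The Data

Let $e_1,\dots,e_4,f_1,\dots,f_n$ be the standard basis of $\mathbb R^{n+4}$. Denote the corresponding coordinates of a weight vector by $\mathbf g=(g_1,\dots,g_4)$ and $z_1,\dots,z_n$, and put $g_0=(g_1+g_2)/\sqrt2$. The training points are
$$e_l/\tau\quad(l\le4),\qquad \sqrt\delta\Big(\sqrt{1-\varepsilon_0^2}\,f_i+\varepsilon_0\frac{e_1+e_2}{\sqrt2}\Big)\quad(i\le n).$$
We call the second group the *bulk*. The test points are $(e_1-e_2+e_3-e_4)/2$ and $n-1$ zeros, and $\hat y=0$.

Then $\|X\|\le3$, and all features are centered by Lemma 5.1. Since $\sigma(0)=0$, we may treat $\hat a$ as a scalar and $\hat A$ as a row.

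An orthogonal change of training coordinates turns $a$ into $(h_1,h_2,a')$, where
$$h_1=\frac{\chi(g_1)-\chi(g_2)}{\sqrt2},\qquad h_2=\frac{\chi(g_3)-\chi(g_4)}{\sqrt2},$$
and $a'$ consists of the two corresponding sums and the bulk features. In these coordinates we take $y=(y_1,y_2,0,\dots,0)$.

Swapping $g_1$ and $g_2$ changes the sign of $h_1$ and fixes $h_2$ and $a'$. The analogous statement holds for $g_3$ and $g_4$. Hence $K=\operatorname{diag}(\lambda,\lambda,K')$. By Lemma 5.1 and Gaussian integration by parts,
$$m:=\mathbb E[\hat ah_1]=\mathbb E[\hat ah_2]=\sqrt{\delta/2}\;\mathbb P(g>1)+o(\sqrt\delta).$$
Also $\theta\asymp1$, because $\operatorname{tr}K\lesssim n\delta$. Since there is only one nonzero test feature, $\rho^2\lesssim1/n$. Therefore
$$\bar E_{\rm test}=b^2(y_1+y_2)^2+O\big(1/(n\delta)\big),\qquad b=\frac{\theta m}{\delta+\theta\lambda}\asymp\delta^{-1/2}.\tag{5.1}$$

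The covariance does not distinguish $h_1$ from $h_2$. The estimator does, because only $h_1$ shares a coordinate with the bulk.

### 5.3 Bias of the Prediction

**Lemma 5.2.** *There is a deterministic $b'\asymp\varepsilon/\sqrt\delta$ such that, for fixed $y_1,y_2$,*
$$\hat Aw=b(y_1+y_2)+b'\,(y_1+o_{\mathbb P}(1)).$$

*Proof.* Let $A_0$ be the first two rows of $A$, and let $A'$ be the remaining rows. With $P=\delta(A'^\top A'+\delta)^{-1}$, the Woodbury identity gives
$$\hat Aw=\hat APA_0^\top(\delta+A_0PA_0^\top)^{-1}(y_1,y_2)^\top.\tag{5.2}$$

*Fluctuations.* We have $\|P\|\le1$, $\|dP\|\le\delta^{-1/2}\|dA'\|$ and $\|A_0\|_F\prec\sqrt\delta$. By Lemma A.1(a) with $p=2$, the entries of $A_0PA_0^\top$ have standard deviation $O(\varepsilon_0\delta)$. Those of $\hat APA_0^\top$ have standard deviation $O(\varepsilon_0\sqrt\delta)$.

*Means.* The swaps can be applied to one column at a time, and they fix $P$. Thus $\mathbb E[A_0PA_0^\top]$ is diagonal with entries $\mathbb E[h_l^2P_{11}]$, and $\mathbb E[\hat APA_0^\top]$ has entries $\mathbb E[\hat ah_lP_{11}]$.

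Mark the quantities of Section 4.1 for $A'$ with primes. Then
$$P_{11}=\frac1{1+q'}=\vartheta'(1+\Delta')+\Delta'^2P_{11}.\tag{5.3}$$
Lemma 4.1 gives $\Delta'\prec\varepsilon$ and $\vartheta'=\theta'+O(\varepsilon^2)$. Removing two eigenvalues changes the function $f$ in (4.5) by at most $2/n$, so $|\theta'-\theta|\le2/n$.

We next compute $\mathbb E[\Delta'\mid\mathbf g]$. Given $\mathbf g$, the two sum features are constant and the bulk features are independent. Let
$$\mu=\mathbb E[a'\mid\mathbf g],\qquad \bar R=\mathbb ER_1',\qquad \mathcal V(u)=\operatorname{Var}\psi_n(\alpha g+u),\qquad \alpha=\sqrt{1-\varepsilon_0^2}.$$
Then
$$\mathbb E[q'\mid\mathbf g]=\frac{\mu^\top\bar R\mu}n+\mathcal V(\varepsilon_0g_0)\,\frac\delta n\sum_{i\in\text{bulk}}\bar R_{ii}.$$

The function $\mu$ is centered and $O(1)$-Lipschitz in $\mathbf g\in\mathbb R^4$. The first term is therefore $O(\varepsilon_0^2(1+\|\mathbf g\|^2))$. Jensen's inequality gives $(K'_{ii}+\delta)^{-1}\le\bar R_{ii}\le\delta^{-1}$, so $\delta\bar R_{ii}\asymp1$.

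Let $\tilde g$ be an independent copy of $g$, and write
$$\mathcal V(u)=\tfrac12\,\mathbb E\big(\psi_n(\alpha g+u)-\psi_n(\alpha\tilde g+u)\big)^2.$$
Differentiating the Gaussian density shows that $\mathcal V''$ is uniformly bounded and that $\mathcal V'(0)\to\mathbb E[g\psi(g)^2]>0$. Since $\Delta'=-\vartheta'(q'-\mathbb Eq')$, there is a deterministic $c_n\asymp1$ with
$$\mathbb E[\Delta'\mid\mathbf g]=-c_n\varepsilon_0g_0+O\big(\varepsilon_0^2(1+\|\mathbf g\|^2)\big).\tag{5.4}$$

By Lemma 5.1(c), independence and the Cauchy–Schwarz inequality,
$$\mathbb E[g_0h_1^2]=\frac{\mathbb E[g\chi(g)^2]}{\sqrt2}\asymp\tau\delta,\qquad \mathbb E[g_0h_2^2]=0,\qquad \mathbb E[g_0\hat ah_l]=O(\sqrt\delta).$$
Insert these into (5.3) and (5.4), using $\|\mathbf g\|^2\prec\log n$ and Lemma A.1(b) for the remainders. Since $\varepsilon_0+\varepsilon^2=o(\varepsilon)$, we obtain
$$A_0PA_0^\top=\operatorname{diag}(\theta\lambda-\xi\delta,\ \theta\lambda)+o_{\mathbb P}(\varepsilon\delta),\qquad \hat APA_0^\top=\theta m\,(1,1)+o_{\mathbb P}(\varepsilon\sqrt\delta),$$
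with a deterministic $\xi\asymp\varepsilon_0\tau\asymp\varepsilon$. Substitution in (5.2) proves the lemma with $b'=b\xi\delta/(\delta+\theta\lambda)$. ∎

*Proof of Theorem 2.2.* For $(y_1,y_2)=(1,0)$, Lemma 5.2 and (5.1) give $E_{\rm test}-\bar E_{\rm test}=(2+o_{\mathbb P}(1))bb'$. Since $bb'\asymp\varepsilon/\delta$, this is (a).

For $(y_1,y_2)=(1,-1)$, they give $E_{\rm test}=(1+o_{\mathbb P}(1))b'^2$ and $\bar E_{\rm test}\lesssim1/(n\delta)$. This is (b). ∎

*Proof of Corollary 2.3.* Sufficiency follows from (2.3) and the Borel–Cantelli lemma.

For necessity, take $k=3$ in (a) and $k=2$ in (b). If the condition fails, then $\delta\le\delta':=(C\log n/n)^{1/k}$ along a subsequence, for some $C>0$. Take the corresponding example of Theorem 2.2 at ridge $\delta'$. Replacing $(\sigma,\delta')$ by $(\sqrt{\delta/\delta'}\,\sigma,\delta)$ preserves admissibility, $E_{\rm test}$ and $\bar E_{\rm test}$. Convergence in probability therefore fails. ∎

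### 5.4 Absence of Concentration

*Proof of Proposition 2.4.* By the same rescaling, we may assume $n\delta^k\log^2n\asymp1$, with $k=3$ or $k=2$. Use the odd activation
$$\sigma(x)=\tau\sqrt\delta\,x+\operatorname{sign}(x)(|x|-1)_+.$$
Take training points $e_1/\tau,e_2/\tau$ with labels $y_1,y_2$, and the test point $(e_1+e_2)/\sqrt2$. Pad to dimensions $n$ with zeros, and let all other labels vanish.

For $\chi=\sigma(g/\tau)$, Gaussian tail integrals give
$$\lambda:=\mathbb E\chi^2\asymp\delta,\qquad \operatorname{Var}(\chi^2)\asymp\delta\tau^{-4},\qquad \mathbb E\chi^6\lesssim\delta.$$
The Lyapunov ratio is $O(\tau^6\varepsilon_0)\to0$. Hence $(AA^\top)_{ll}=\lambda+\delta\varsigma N_l$ for $l=1,2$, where $\varsigma\asymp\varepsilon_0/\log n$ and $N_1,N_2$ are independent and asymptotically standard normal.

Second moments give $(AA^\top)_{12}=O_{\mathbb P}(\delta/\sqrt n)$ and $(\hat AA^\top)_l=m+O_{\mathbb P}(\sqrt{\delta\log n/n})$, with $m\asymp\sqrt\delta$. These errors are $o_{\mathbb P}(\delta\varsigma)$ and $o_{\mathbb P}(\sqrt\delta\varsigma)$, respectively. Thus
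$$\hat Aw=b(y_1+y_2)-b''\big(y_1N_1+y_2N_2+o_{\mathbb P}(1)\big),\qquad b\asymp\delta^{-1/2},\quad b''\asymp\varsigma/\sqrt\delta .$$

For $k=3$, take $(y_1,y_2)=(1,0)$. Then $E_{\rm test}=b^2-2bb''(N_1+o_{\mathbb P}(1))$ with $bb''\asymp1$. For $k=2$, take $(1,-1)$. Then $E_{\rm test}=b''^2(N_1-N_2+o_{\mathbb P}(1))^2$ with $b''\asymp1$. These nondegenerate fluctuations exclude the stated convergences. ∎

## 6. Proof of the Failure of Gaussian Equivalence

Throughout this section, $\delta\to0$, $\delta\ge n^{-1+\eta}$, $\|y\|\lesssim1$ and $\hat y=0$. Put
$$G=(K+\delta)^{-1},\qquad B_0=K_\times G,\qquad r=\hat a-B_0a,\qquad h=a^\top Gy.$$

### 6.1 A Fourth Moment Formula

Under (F), inequality (4.7) shows that $r$ has bounded covariance and is $O(\delta^{-1/2})$-Lipschitz. Interpolating between $L^2$ and $L^4$ gives $\|x^\top r\|_{L^3}\lesssim\delta^{-1/3}$ for unit vectors $x$. If $\|h\|_{L^8}\lesssim\delta^{-1/2}$, Hölder's inequality therefore yields
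$$\sup_{\|x\|=1}\mathbb E[(x^\top r)^2h^2]\lesssim\delta^{-5/3}.\tag{6.1}$$

**Lemma 6.1.** *Assume (F), and suppose that only $O(1/\delta)$ coordinates of $(a,\hat a)$ are not identically zero. If $B_0y=0$, $\mathbb E[rh]=0$, $\|h\|_{L^8}\lesssim\delta^{-1/2}$ and $\mathbb E[\|r\|^2h^2]\asymp\delta^{-2}$, then*
$$E_{\rm test}=(1+o_{\mathbb P}(1))\,n^{-1}\mathbb E[\|r\|^2h^2].$$

*Proof.* The vector $\xi=(G^{1/2}a,r)$ has bounded covariance, $O(1/\delta)$ nonzero coordinates and Lipschitz constant $O(\delta^{-1/2})$. Hence $\|\xi\|_{L^8}\lesssim\delta^{-1/2}$ and $\mathbb E\max_j\|\xi_j\|^2\lesssim\log n/\delta$.

Note that $\mathbb E[ra^\top]=\delta B_0$. By Lemma A.3, the matrices
$$F_1=G^{1/2}(AA^\top-K)G^{1/2},\qquad F_2=\Big(\frac1n\sum_jr_ja_j^\top-\delta B_0\Big)G^{1/2}$$
have norm $O_{\mathbb P}(\log n/\sqrt{n\delta})$. As in (4.9), and since $B_0y=0$,
$$\hat Aw=F_2(I+F_1)^{-1}G^{1/2}y=\frac1n\sum_jr_jh_j+O_{\mathbb P}\Big(\frac{\log^2n}{n\delta^{3/2}}\Big).$$
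The remainder is $o_{\mathbb P}(1/(\delta\sqrt n))$.

Let $\Sigma=\mathbb E[h^2rr^\top]$, and expand the squared norm of the main term. The diagonal part has mean $\operatorname{tr}\Sigma/n\asymp1/(n\delta^2)$ and variance $O(n^{-3}\delta^{-4})$. The off-diagonal part has mean zero. By (6.1), its variance is at most $2n^{-2}\|\Sigma\|\operatorname{tr}\Sigma=o(n^{-2}\delta^{-4})$. Chebyshev's inequality completes the proof. ∎

### 6.2 The Data

Let $k=\lceil1/\delta\rceil$. We describe each data point by its inner product with the weight vector, among whose coordinates are $g,g'$ and $u_i,z_i$ for $i\le k$. Fix $\beta\in(0,1)$ and reals $s_1,\dots,s_m$, independent of $n$. The training points are the near-duplicate pairs
$$s_lg\pm\sqrt\delta\,g'\quad(l\le m),\qquad u_i\pm\sqrt\delta\,(z_i/\beta+g)\quad(i\le k).$$
The test points are $u_i+\beta^2z_i$ for $i\le k$. Pad with zeros so that all dimensions equal $n$. The data matrices have bounded norm because $k\delta\le2$, and the features are centered because $\sigma$ is odd.

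Replace the two features of each pair by their sum and difference, divided by $\sqrt2$. Call the results $b_l^\pm$ for the first family and $a_i^\pm$ for the second. In every $L^p$,
$$b_l^-/\sqrt{2\delta}\to\sigma'(s_lg)g',\qquad a_i^+/\sqrt2\to\sigma(u_i),\qquad a_i^-/\sqrt{2\delta}\to\sigma'(u_i)(z_i/\beta+g).$$

The reflection $g'\mapsto-g'$ changes the sign of $b^-$ and fixes all other training and test features. Thus $b^-$ is uncorrelated with them. Let $K_0=O(\delta)$ be its covariance.

For a fixed $p\in\mathbb R^m$, let $y$ equal $(K_0+\delta)p/\delta$ on the coordinates of $b^-$ and zero elsewhere. Then $y$ is bounded, $By=B_0y=0$ and $\mathbb E[rh]=0$. Moreover, $h=p^\top b^-/\delta$, so
$$\sqrt{\delta/2}\;h\to g'\,\Phi(g)\ \text{ in every }L^q,\qquad \Phi(x)=\sum_lp_l\,\sigma'(s_lx).\tag{6.2}$$

**Lemma 6.2.** *For every $\mu\in(0,\infty)$, one can choose $m,s,p$ so that $\Phi\neq0$ and $\mathbb E[g^2\Phi(g)^2]=\mu\,\mathbb E[\Phi(g)^2]$.*

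*Proof.* Work in $L^2((1+x^2)e^{-x^2/2}dx)$. The map $s\mapsto\sigma'(s\,\cdot)$ is smooth there, and its derivative of order $2j$ at zero is $\sigma^{(2j+1)}(0)x^{2j}$. The closed span of these functions thus contains all even polynomials, and hence all even functions.

Approximating even functions supported near zero, or far from zero, gives arbitrarily small and arbitrarily large ratios. The segment between two functions with different ratios avoids zero, and it attains all intermediate values. ∎

### 6.3 The Residual

Let $\Pi$ be the projection of $\mathbb R^k$ onto the orthogonal complement of $\mathbf 1$.

**Lemma 6.3.** *In every $L^q$, $k^{-1}\mathbb E[\|\Pi r\|^2\mid g,g']\to v_0+v_2g^2$. The constants depend only on $\sigma$ and $\beta$. As $\beta\to0$, they satisfy $0\le v_0=O(\beta^8)$ and $v_2\asymp\beta^6$.*

*Proof.* Given $g$ and $g'$, the triples $(a_i^+,a_i^-,\hat a_i)$ are i.i.d. Write $\langle\xi,\xi'\rangle=\mathbb E\operatorname{Cov}(\xi_1,\xi_1'\mid g)$. Since $a_i^+$ is odd in $u_i$ and $a_i^-$ is even in $u_i$, we have $\langle a^+,a^-\rangle=0$.

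It follows that a vector orthogonal to $\mathbf 1$, placed in the coordinates of $a^\pm$, is an eigenvector of $K$ with eigenvalue $\langle a^\pm,a^\pm\rangle$. Consequently,
$$\Pi r=\Pi(\hat a-\alpha_+a^+-\alpha_-a^-),\qquad \alpha_\pm=\frac{\langle\hat a,a^\pm\rangle}{\langle a^\pm,a^\pm\rangle+\delta}.$$
The conditional mean of $\|\Pi r\|^2$ is $k-1$ times the conditional variance of $\hat a_1-\alpha_+a_1^+-\alpha_-a_1^-$. Writing $(u,z)=(u_1,z_1)$, this variable converges in every $L^q$ to
$$\xi_0-\pi_2\beta g\,\sigma'(u),\qquad \xi_0=\sigma(u+\beta^2z)-\pi_1\sigma(u)-\pi_2\sigma'(u)z,$$
where
$$\pi_1=\frac{\mathbb E[\sigma(u+\beta^2z)\sigma(u)]}{\mathbb E\sigma(u)^2},\qquad \pi_2=\frac{\mathbb E[\sigma(u+\beta^2z)\sigma'(u)z]}{\mathbb E\sigma'(u)^2+\beta^2(\operatorname{Var}\sigma'(u)+1/2)}.$$

Taylor's formula gives $\pi_1=1+O(\beta^4)$, $\pi_2=\beta^2+O(\beta^4)$ and $\|\xi_0\|_{L^2}=O(\beta^4)$. The variable $\xi_0$ is odd in $(u,z)$, whereas $\sigma'(u)$ is even, so they are uncorrelated. The claim follows with $v_0=\mathbb E\xi_0^2$ and $v_2=\pi_2^2\beta^2\operatorname{Var}\sigma'(u)$. The last variance is positive because $\sigma'''(0)\ne0$. ∎

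*Proof of Theorem 2.5.* Choose $\beta$ so small that $v_2>0$ and $v_0/(v_0+v_2)<c$. Then choose $\mu>0$ with $(v_0+\mu v_2)/(v_0+v_2)=c$, and take $\Phi$ from Lemma 6.2.

The component of $r$ along $\mathbf 1$ is negligible, by (6.1) and the covariance bound. Lemma 6.3 and (6.2) therefore give
$$\mathbb E\|r\|^2\asymp\mathbb Eh^2\asymp\delta^{-1},\qquad \frac{\mathbb E[\|r\|^2h^2]}{\mathbb E\|r\|^2\;\mathbb Eh^2}\to c .\tag{6.3}$$

Next, $\gamma\le1-\theta\le\operatorname{rank}(K)/n\to0$. Hence $\nu^2=(1+o(1))\mathbb Eh^2$. By (4.7), also $\|(B-B_0)K^{1/2}\|_F=o(\sqrt k)$, so $n\rho^2=(1+o(1))\mathbb E\|r\|^2$. Thus
$$\bar E_{\rm test}=(1+o(1))\,n^{-1}\,\mathbb E\|r\|^2\;\mathbb Eh^2\asymp1/(n\delta^2).$$
Lemma 6.1 and (6.3) now give $E_{\rm test}/\bar E_{\rm test}\to c$.

In the Gaussian surrogate, $r$ and $h$ are jointly Gaussian and uncorrelated, hence independent. Lemma 6.1 then gives $E^{\rm G}_{\rm test}/\bar E_{\rm test}\to1$. Finally, Lemma 4.2 shows that both training losses equal $(1+o_{\mathbb P}(1))\delta\omega^2$. ∎

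## 7. Concluding Remarks

Over the class of problems considered in [7], the test error formula holds additively exactly when $\delta\gg(\log n/n)^{1/3}$. It holds relative to $1+\bar E_{\rm test}$ exactly when $\delta\gg(\log n/n)^{1/2}$. The training loss is predicted correctly whenever $\delta\gg\log n/n$. Agreement with the Gaussian surrogate in training loss is therefore no guarantee of agreement in test error.

We have not determined whether the exponent $1/3$ is attained by a fixed smooth odd activation. For those in Theorem 2.5, our results place the additive threshold between $n^{-1/2}$ and $(\log n/n)^{1/3}$. It also remains open whether the thresholds change when every label is required to be $O(n^{-1/2})$.

## Appendix A. Preliminary Results

**Lemma A.1.**

*(a) For a locally Lipschitz function $f$ of a standard Gaussian vector and $p\ge2$, we have $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$. In particular, $\|\nabla f\|\prec b$ implies $f-\mathbb Ef\prec b\sqrt{\log n}$.*

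*(b) The relation $\prec$ is preserved by sums and products. If $\xi\prec b$, then $\mathbb P(|\xi|>C_Db)\le n^{-D}$. If in addition $b$ and $\|\xi'\|_{L^2}$ are bounded by a fixed power of $n$, then $\mathbb E|\xi\xi'|\lesssim b\,\mathbb E|\xi'|+n^{-D}$ for every fixed $D$.*

*(c) Under (F), the covariance of $(a,\hat a)$ has bounded norm, and $\|A\|+\|\hat A\|\prec1$.*

*Proof.* Part (a) is Pisier's inequality [11]. Part (b) follows from the Hölder and Markov inequalities, splitting the expectation on the event $\{|\xi|>C_{D'}b\}$ for a large $D'$.

In (c), the covariance bound is (a) with $p=2$. For unit vectors $x,x'$, the variable $x^\top Ax'$ is centered and $O(n^{-1/2})$-Lipschitz in $Z$. Gaussian concentration and a union bound over nets of size $e^{O(n)}$ give $\|A\|\prec1$. The same argument applies to $\hat A$. ∎

**Lemma A.2** (Marchenko–Pastur equation [15]). *For every positive semidefinite $K$ there is a probability measure $\mu$ on $[0,\infty)$ such that $\theta(\zeta)=\zeta\int(\lambda+\zeta)^{-1}\mu(d\lambda)$ solves (2.1), with $\zeta$ in place of $\delta$, whenever $\Re\zeta>0$.*

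**Lemma A.3** (Rudelson [13, proof of Theorem 1]). *Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors of dimension at most $n$. Put $\Sigma=\mathbb E[\xi_1\xi_1^\top]$ and $\Lambda=n^{-1}\log n\;\mathbb E\max_j\|\xi_j\|^2$. Then*
$$\mathbb E\Big\|\frac1n\sum_j\xi_j\xi_j^\top-\Sigma\Big\|\le C\big(\sqrt{\Lambda\|\Sigma\|}+\Lambda\big).$$

## References

[1] C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571.

[2] C. Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044.

[3] L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.

[4] N. El Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* 19 (2009).

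[5] Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

[6] T. Kim. Loop corrections in random feature models: mixed train-test covariances beyond the mean kernel. arXiv:2604.12827.

[7] H. Latourelle-Vigeant and E. Paquette. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194.

[8] Z. Liao, R. Couillet and M. W. Mahoney. A random matrix analysis of random Fourier features: beyond the Gaussian kernel, a precise phase transition, and the corresponding double descent. *J. Stat. Mech.* (2021).

[9] C. Louart, Z. Liao and R. Couillet. A random matrix approach to neural networks. *Ann. Appl. Probab.* 28 (2018).

[10] T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

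[11] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer (1986).

[12] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems* 20 (2007).

[13] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164 (1999).

[14] D. Schröder, D. Dmitriev, H. Cui and B. Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999.

[15] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54 (1995).

[16] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. Preprint (2025).

[17] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
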